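\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tabularx}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wf}{\widetilde f}
\newcommand{\hr}{\widehat r}

\title{A Short Proof of the Oracle Inequality for\\
Semi-Supervised Learning on Graphs}
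\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The statistical theory of graph neural networks developed by Chen, Donnat,
Klopp and Schmidt-Hieber rests on a two-sided oracle inequality for
semi-supervised node regression. Its proof combines Talagrand's inequality,
peeling, a Gaussian maximal inequality and graph coloring. We give a short,
self-contained proof that needs nothing beyond the inequalities of H\"older and
Jensen. Both sides of the oracle inequality follow from one exponential moment
of the training loss of a fixed predictor. The argument also strengthens the
result. If each node is labeled with probability $\pi$ and each feature vector
affects at most $m$ nodal losses, the factor $m^2/\pi$ in the stochastic error
becomes $m+1/\pi$. An example shows that this factor is optimal in general.
\end{abstract}

\section{Introduction}
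Graph neural networks (GNNs) predict the response at a node from the features
in its neighborhood. In semi-supervised node regression they are trained on a
single graph with $n$ nodes, of which only a proportion $\pi$ carry a label.
Since neighborhoods overlap, one feature vector can enter up to $m$ terms of the
training loss. A risk bound must therefore account for three sources of
randomness: the noise, the set of labeled nodes, and the shared features.

For regression with independent observations, Schmidt-Hieber
\cite[Lemma~4]{SH} bounded the risk of an arbitrary estimator from above and
below in terms of its optimization error. Chen, Donnat, Klopp and
Schmidt-Hieber extended this oracle inequality to partially labeled graphs. This
is their main theorem \cite[Theorem~1]{CDKS}, and their convergence rates for
GNNs are deduced from it. Their proof, the only one we know of, passes from the
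training loss to the error on the labeled nodes, then to the error on all nodes,
and finally to the risk. Each of the three comparisons has to hold for a
data-dependent predictor, and each has its own concentration argument.

We reverse the order of the operations. We first integrate out the noise, the
labels and the features for a \emph{fixed} predictor, which takes one line each.
Uniformity over the model class is then needed only once. This leads to the
following results.
\begin{enumerate}[label=(\roman*)]
\item \textbf{An elementary proof of the oracle inequality.} We obtain both
bounds of \cite[Theorem~1]{CDKS}, for all values of the parameters and with
explicit constants (Corollary~\ref{cor:original}). No lemma of \cite{CDKS} and
no concentration theorem is invoked.
\item \textbf{A sharper bound under a weaker assumption.} The proof shows that
the risk equals the approximation error plus $1/\pi$ times the optimization
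error, up to a factor $1\pm\eps$ and a stochastic error governed by $m+1/\pi$
(Theorem~\ref{thm:main}). It uses only one of the two locality conditions of
\cite{CDKS}.
\item \textbf{Optimality in $m$ and $\pi$.} There are classes on which no
estimator improves the order of this stochastic error
(Proposition~\ref{prop:sharp}).
\end{enumerate}

Two ideas are borrowed. Dependence is handled by Finner's generalization of
H\"older's inequality \cite{Finner}, whose brief proof we include. Wang, Guo and
Ramon \cite{WGR} already used this inequality as a replacement for graph
coloring in learning theory. Peeling is avoided by subtracting a small multiple
of the risk from the empirical process, as in the shifted and offset processes
of \cite{Wegkamp,LecueMitchell,LRS}. Our contribution is to arrange these tools
so that a single estimate treats the three sources of randomness and both sides
of the inequality. Appendix~\ref{app:related} gives further credit.

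Section~\ref{sec:setting} recalls the model, Section~\ref{sec:estimation} states
and discusses the results, and Section~\ref{sec:conclusion} concludes. The
complete proof of the oracle inequality occupies Appendices~\ref{app:lemmas},
\ref{app:main} and~\ref{app:cor}.

\medskip
\noindent\textit{Notation}: We write $[n]=\{1,\ldots,n\}$, and logarithms are
natural. The rows of $\bs x\in[0,1]^{n\times d}$ are $x_1,\ldots,x_n$. A
function $f:[0,1]^{n\times d}\to\R^n$ has components $f_i$ and norm
$\|f\|_\infty=\max_i\sup_{\bs x}|f_i(\bs x)|$. For a class $\cF$ of such
functions, $\cN_\delta$ is the least number of closed $\|\cdot\|_\infty$-balls
of radius $\delta$ that cover $\cF$. Their centers need not belong to $\cF$.

\section{Statistical setting}\label{sec:setting}
We work in the setting of \cite{CDKS}. The nodes of a fixed graph are indexed
by $[n]$. Their features $X_1,\ldots,X_n\in[0,1]^d$ are independent, not
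necessarily identically distributed, and form the rows of $\bX$. The responses
are
\[
Y_i=f_i^*(\bX)+\xi_i,\qquad i\in[n],
\]
with standard normal noise $\xi_i$. Node $i$ is labeled if $\omega_i=1$, where
$\omega_i$ is a Bernoulli variable with mean $\pi\in(0,1]$. All the variables
$X_i,\xi_i,\omega_i$ are mutually independent. One observes $\bX$, the set of
labeled nodes, and their responses. In \cite{CDKS}, $f^*$ is a graph propagation
followed by a nonlinear readout. We do not need this structure.

Let $\cF$ be a class of measurable functions $[0,1]^{n\times d}\to\R^n$. For
$f\in\cF$, define the nodal losses and their mean by
\[
s_i^{(f)}(\bs x)=\big(f_i(\bs x)-f_i^*(\bs x)\big)^2,\qquad
r(f)=\frac1n\sum_{i=1}^n\E\, s_i^{(f)}(\bX).
\]
Let $\wf$ be any estimator with values in $\cF$, possibly randomized, and let
$\bX'$ be a copy of $\bX$ independent of everything else. The prediction,
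approximation and optimization errors are, respectively,
\begin{align*}
\cR=\cR(\wf,f^*)&=\E\bigg[\frac1n\sum_{i=1}^n
 \big(\wf_i(\bX')-f_i^*(\bX')\big)^2\bigg]=\E\, r(\wf),\\
A&=\inf_{f\in\cF}r(f),\\
\Delta=\Delta_n^{\cF}(\wf,f^*)&=\E\bigg[\frac1n\sum_{i=1}^n\omega_i
 \big(Y_i-\wf_i(\bX)\big)^2-\inf_{f\in\cF}\frac1n\sum_{i=1}^n\omega_i
 \big(Y_i-f_i(\bX)\big)^2\bigg].
\end{align*}
Here $r(\wf)$ is the deterministic functional $r$ evaluated at the random
function $\wf$. As these definitions require, the quantities inside the
expectations are assumed measurable. Note that $\Delta\geq0$, with equality for
a least-squares estimator over $\cF$.

\section{Estimation under local dependence}\label{sec:estimation}
\subsection{Oracle-type inequality}
The graph enters the analysis only through the following condition.

\begin{ass}\label{ass:m}
There is an integer $m\geq1$ such that, for every $f\in\cF$ and $j\in[n]$, at
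most $m$ of the functions $s_1^{(f)},\ldots,s_n^{(f)}$ depend on $x_j$.
\end{ass}

This is part (ii) of \cite[Assumption~1]{CDKS}. Part (i), which asks that each
$s_i^{(f)}$ depend on at most $m$ rows of $\bs x$, will not be used.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:m} hold, and let $F\geq1$ satisfy $\|f\|_\infty\leq F$
for all $f\in\cF\cup\{f^*\}$. For every estimator $\wf$ with values in $\cF$,
every $\delta>0$ and every $\eps\in(0,1]$,
\begin{equation}\label{eq:main}
(1-\eps)\Big(A+\frac{\Delta}{\pi}\Big)-E\;\leq\;\cR(\wf,f^*)\;\leq\;
(1+\eps)\Big(A+\frac{\Delta}{\pi}\Big)+E,
\end{equation}
where
\[
E=144\Big(m+\frac1\pi\Big)\frac{F^2\log(2\cN_\delta)}{\eps n}+84F\delta.
\]
\end{theorem}

The proof, in Appendix~\ref{app:main}, concerns a single random functional, the
normalized excess training loss
\begin{equation}\label{eq:rhat}
\begin{aligned}
\hr(f)&=\frac1{n\pi}\sum_{i=1}^n\omega_i
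 \Big[\big(Y_i-f_i(\bX)\big)^2-\xi_i^2\Big]\\
&=\frac1{n\pi}\sum_{i=1}^n\omega_i
 \Big[s_i^{(f)}(\bX)-2\xi_i\big(f_i(\bX)-f_i^*(\bX)\big)\Big].
\end{aligned}
\end{equation}
Its mean is $r(f)$. Since the subtracted terms $\xi_i^2$ do not depend on $f$,
\begin{equation}\label{eq:gaps}
\frac\Delta\pi=\E\Big[\hr(\wf)-\inf_{f\in\cF}\hr(f)\Big],
\qquad\text{while}\qquad
\cR-A=\E\Big[r(\wf)-\inf_{f\in\cF}r(f)\Big].
\end{equation}
The two expressions differ only in that $\hr$ is replaced by $r$. Both bounds in
\eqref{eq:main} therefore follow once $\hr$ is shown to approximate $r$ on $\cF$
up to a small relative error and a small additive error.

Theorem~\ref{thm:main} contains the main theorem of \cite{CDKS}, which we now
state in its original form.

\begin{corollary}[{\cite[Theorem~1]{CDKS}}]\label{cor:original}
Under the hypotheses of Theorem~\ref{thm:main}, let $0<\delta\leq1$ be such that
$\log\cN_\delta\geq1$. For every $\eps\in(0,1]$,
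\[
(1-\eps)^2\Delta-E_1\leq\cR(\wf,f^*)\leq
2(1+\eps)^2\Big(A+\frac\Delta\pi+E_2\Big),
\]
where
\[
E_1=C_1\Big(\frac{m^2F^2\log\cN_\delta}{\eps n}+\delta F\Big),\qquad
E_2=C_2\Big(\frac{(1+\eps)m^2F^2\log\cN_\delta}{\eps n\pi}
 +\frac{F\delta}{\sqrt\pi}+\frac{F^2}{\cN_\delta}\Big),
\]
and one may take $C_1=C_2=576$.
\end{corollary}

The deduction is in Appendix~\ref{app:cor}. Compared with the corollary,
Theorem~\ref{thm:main} has a leading constant arbitrarily close to one, and the
same quantity $A+\Delta/\pi$ appears on both sides. Moreover, the costs of
dependence and of missing labels are added instead of multiplied.

\subsection{Convergence rate of the least-squares estimator}
For a least-squares estimator $\widehat f$ over $\cF$, taking $\eps=1$ in
Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:lse}
\cR(\widehat f,f^*)\leq2A+144\Big(m+\frac1\pi\Big)
\frac{F^2\log(2\cN_\delta)}{n}+84F\delta.
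\end{equation}
Suppose that $F$ is fixed and that, for some $\phi_n\geq1/n$, we have
$A=O(\phi_n)$ and $\log\cN_{1/n}=O(n\phi_n\log^3n)$. Then the risk is
$O\big((m+1/\pi)\phi_n\log^3n\big)$. These two conditions are what the proof of
\cite[Theorem~2]{CDKS} verifies for suitably sized GNNs, with $\phi_n$ the rate
from \cite{SH} for compositions of H\"older functions. The factor $m^2/\pi$ in
that rate can thus be replaced by $m+1/\pi$. We do not reprove those
network-specific estimates, which play no part in the oracle inequality.

The next result shows that the middle term of \eqref{eq:lse} has the right
order.

\begin{proposition}\label{prop:sharp}
Let $d=1$, let the features be uniform on $[0,1]$, and let $F\geq1$. Suppose
that $m$ divides $n$, and let $D$ be a positive integer with
$D(m+1/\pi)\leq n$. There is a class $\cF$ of $2^D$ functions bounded by $F$,
satisfying Assumption~\ref{ass:m} for each $f^*\in\cF$, such that every
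estimator obeys
\[
\max_{f^*\in\cF}\cR(\wf,f^*)\geq\Big(m+\frac1\pi\Big)\frac{F^2D}{8n}.
\]
\end{proposition}

The construction is given in Appendix~\ref{app:sharp}. For this class $A=0$ and
$\cN_\delta\leq2^D$, so letting $\delta\to0$ in \eqref{eq:lse} matches the lower
bound up to a universal constant.

\section{Conclusion}\label{sec:conclusion}
The oracle inequality for semi-supervised node regression reduces to one
exponential moment and one maximum over a finite set. The resulting effective
sample size is of order $\min(n\pi,n/m)$. In particular, when $m\leq1/\pi$,
graph-induced dependence costs only a constant factor in the bound.

Assumption~\ref{ass:m} counts the losses that a feature affects and ignores the
size of each effect. The example behind Proposition~\ref{prop:sharp} lets one
feature determine $m$ predictions entirely. It leaves room for better bounds for
degree-averaging filters, which the experiments in \cite{CDKS} suggest are less
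sensitive to large degrees.

\appendix

\section{Related works}\label{app:related}
Splitting a dependent sum into independent color classes, as is done in
\cite{CDKS}, is the method of Janson \cite{Janson}. Under the two locality
conditions of \cite{CDKS}, it uses up to $m(m-1)+1$ colors, which is the origin
of the factor $m^2$. Families satisfying Assumption~\ref{ass:m} are known as
read-$m$ families. Gavinsky, Lovett, Saks and Srinivasan \cite{GLSS} proved
Chernoff bounds for them that lose only a factor $m$ in the exponent. They also
showed tightness using blocks of identical variables, an example that we adapt
in Proposition~\ref{prop:sharp}. Lemma~\ref{lem:holder} below and its method of
proof are due to Finner \cite{Finner}. Its consequences for concentration are
developed in \cite{WGR,PRW}, and \cite{WGR} applies them to least squares with
examples that share features.

Shifted empirical processes were used for oracle inequalities by Wegkamp
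\cite{Wegkamp} and by Lecu\'e and Mitchell \cite{LecueMitchell}. Zhivotovskiy
\cite{Zhiv}, following Lecu\'e, uses a shift in each direction to obtain upper
bounds with leading constant larger than one for independent data. Step~(I) of
our proof is the standard exponential bound for a finite maximum, in the offset
form found in Liang, Rakhlin and Sridharan \cite{LRS}. Working directly with
exponential moments of the excess loss is also a well-established technique;
see Zhang \cite{Zhang}.

Table~\ref{tab:compare} shows what replaces each part of the original proof.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X
>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Task}&\textbf{Appendices C and D of \cite{CDKS}}&\textbf{This paper}\\
\midrule
Noise&Gaussian maximal inequality and absorption (Steps I and II)
 &First line of \eqref{eq:chain}\\ \addlinespace
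Labels&Bernstein's inequality, Talagrand's inequality and peeling (Step III)
 &Second line of \eqref{eq:chain}\\ \addlinespace
Features&Coloring, H\"older's inequality, a tail bound, its integration, and a
 quadratic inequality (Step IV)
 &Lemma~\ref{lem:holder} and third line of \eqref{eq:chain}\\ \addlinespace
Uniformity&Established separately for the three tasks above
 &Established once\\ \addlinespace
Lower bound&Additional argument (Step V)
 &Same inequality as the upper bound\\
\bottomrule
\end{tabularx}
\caption{The two proofs of the oracle inequality.}\label{tab:compare}
\end{table}

\section{Key supporting lemmas and proofs}\label{app:lemmas}
If a random variable $V$ takes values in $[0,B]$ and $B|t|\leq1$, then
\begin{equation}\label{eq:elem}
\E\, e^{tV}\leq1+(t+Bt^2)\E V\leq\exp\big((t+Bt^2)\E V\big),
\end{equation}
because $e^z\leq1+z+z^2$ for $|z|\leq1$ and $V^2\leq BV$. The first lemma allows
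us to apply this bound term by term to a dependent sum.

\begin{lemma}[Finner \cite{Finner}]\label{lem:holder}
Let $u_1,\ldots,u_n$ be bounded, nonnegative, measurable functions of $\bs x$.
If for each $j$ at most $m$ of them depend on $x_j$, then
\[
\E\prod_{i=1}^nu_i(\bX)^{1/m}\leq\prod_{i=1}^n\big(\E\, u_i(\bX)\big)^{1/m}.
\]
\end{lemma}

\begin{proof}
Let $\E_j$ denote integration in $x_j$ with respect to the law of $X_j$. Then
\[
\E_j\prod_{i=1}^nu_i^{1/m}\leq\prod_{i=1}^n(\E_ju_i)^{1/m}.
\]
Indeed, the factors that do not depend on $x_j$ come out of the integral, and
H\"older's inequality for $m$ functions applies to the others, padded with ones
if necessary. Integration creates no new dependence on any row, so the functions
$\E_ju_i$ again satisfy the hypothesis. Apply the inequality successively for
$j=1,\ldots,n$. By independence, $\E_n\cdots\E_1=\E$.
\end{proof}

\begin{lemma}\label{lem:mgf}
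Under the hypotheses of Theorem~\ref{thm:main}, put $\kappa=16F^2(1+m\pi)$. For
every fixed $f\in\cF$ and every real $\lambda$ with $|\lambda|\leq1/\kappa$,
\[
\E\exp\Big(\lambda n\pi\big(\hr(f)-r(f)\big)\Big)
\leq\exp\big(\kappa\lambda^2n\pi\, r(f)\big).
\]
\end{lemma}

\begin{proof}
Write $B=4F^2$ and $s_i=s_i^{(f)}(\bX)\in[0,B]$. Each of the three integrations
will change the coefficient in the exponent by a term of second order. The
successive coefficients are
\[
a=\lambda+2\lambda^2,\qquad b=a+Ba^2,\qquad c=b+Bm\pi b^2.
\]
Since $\kappa=4B(1+m\pi)\geq16$, we obtain in turn $|a|\leq\frac98|\lambda|$,
$B|a|\leq\frac13$, $|b|\leq\frac32|\lambda|$ and $Bm\pi|b|\leq1$. Now
\begin{equation}\label{eq:chain}
\begin{aligned}
\E\exp\big(\lambda n\pi\,\hr(f)\big)
&=\E\exp\Big(a\sum_{i}\omega_is_i\Big)&&\text{(noise)}\\
&\leq\E\exp\Big(b\pi\sum_{i}s_i\Big)&&\text{(labels)}\\
&\leq\prod_{i}\big(\E\, e^{m\pi bs_i}\big)^{1/m}
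 \leq\exp\big(c\,n\pi\, r(f)\big)\qquad&&\text{(features)}.
\end{aligned}
\end{equation}
The first line follows from \eqref{eq:rhat} by conditioning on $\bX$ and the
$\omega_i$, and using $\E e^{z\xi_i}=e^{z^2/2}$ and $\omega_i^2=\omega_i$. For
the second, condition on $\bX$ and apply \eqref{eq:elem} with $t=a$ to the
variables $\omega_is_i$, which are then independent with means $\pi s_i$. The
third is Lemma~\ref{lem:holder}, followed by \eqref{eq:elem} with $t=m\pi b$ and
$V=s_i$. It remains to observe that
\[
c-\lambda=2\lambda^2+Ba^2+Bm\pi b^2
\leq\Big(2+\frac{9\kappa}{16}\Big)\lambda^2\leq\kappa\lambda^2.\qedhere
\]
\end{proof}

\section{Proof of main results}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
We may assume that $\cN_\delta<\infty$. Set $\eta=\eps/3$. Choosing one element
of $\cF$ in each ball of a minimal cover gives a set $\cG\subseteq\cF$ with
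$|\cG|\leq\cN_\delta$ such that every $f\in\cF$ is within $2\delta$ of some
$g\in\cG$.

\medskip\noindent\textbf{Step (I): Comparing $\hr$ and $r$ on $\cG$.} Put
\[
W_0=\max_{g\in\cG}\big\{|\hr(g)-r(g)|-\eta\, r(g)\big\},\qquad
t=\frac{\eta n\pi}{\kappa}.
\]
Lemma~\ref{lem:mgf} with $\lambda=\pm\eta/\kappa$ says that each of the $2|\cG|$
variables $\exp\{\pm t(\hr(g)-r(g))-t\eta\, r(g)\}$ has mean at most one. Their
maximum is $e^{tW_0}$. By Jensen's inequality,
\[
\E W_0\leq\frac1t\log\E\, e^{tW_0}\leq\frac{\log(2\cN_\delta)}{t}
=48\Big(m+\frac1\pi\Big)\frac{F^2\log(2\cN_\delta)}{\eps n}.
\]

\medskip\noindent\textbf{Step (II): Extending the comparison to $\cF$.} Given
$f\in\cF$, take $g\in\cG$ with $\|f-g\|_\infty\leq2\delta$. Then
$|s_i^{(f)}-s_i^{(g)}|=|f_i-g_i|\,|f_i+g_i-2f_i^*|\leq8F\delta$. Hence
$|r(f)-r(g)|\leq8F\delta$ and, by \eqref{eq:rhat},
\[
|\hr(f)-\hr(g)|\leq U:=\frac1{n\pi}\sum_{i=1}^n
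\omega_i\big(8F\delta+4\delta|\xi_i|\big),\qquad\E U\leq12F\delta.
\]
Let $W=W_0+U+16F\delta$. The triangle inequality and Step~(I) give
\begin{equation}\label{eq:sandwich}
(1-\eta)r(f)-W\leq\hr(f)\leq(1+\eta)r(f)+W\quad\text{for all }f\in\cF,
\qquad\E W\leq\frac E3.
\end{equation}

\medskip\noindent\textbf{Step (III): Deriving both bounds.} Evaluating
\eqref{eq:sandwich} at $\wf$, and also taking the infimum over $\cF$ in it,
yields
\[
\big|\hr(\wf)-r(\wf)\big|\leq\eta\, r(\wf)+W,\qquad
\Big|\inf_{f\in\cF}\hr(f)-A\Big|\leq\eta A+W.
\]
Write $T=A+\Delta/\pi$, so that $A\leq T$. Taking expectations and using
\eqref{eq:gaps}, we find
\[
|\cR-T|\leq\eta(\cR+A)+\tfrac23E\leq\eta|\cR-T|+2\eta T+\tfrac23E.
\]
Since $1-\eta\geq\frac23$, it follows that $|\cR-T|\leq3\eta T+E=\eps T+E$,
which is \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}\label{app:cor}
\begin{proof}
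We have $\log(2\cN_\delta)\leq2\log\cN_\delta$ and $m+1/\pi\leq2m^2/\pi$. Thus
\[
E\leq576\Big(\frac{m^2F^2\log\cN_\delta}{\eps n\pi}+F\delta\Big),
\]
and so $E\leq E_2$ and $\pi E\leq E_1$. The upper bound is now immediate from
\eqref{eq:main}. For the lower bound, multiply \eqref{eq:main} by $\pi$ and use
$\cR,A,\Delta\geq0$:
\[
\cR\geq\pi\cR\geq(1-\eps)\Delta-\pi E\geq(1-\eps)^2\Delta-E_1.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Let the graph consist of $n/m$ disjoint stars with $m$ nodes each, and let
$h(i)$ be the center of the star containing $i$. Put $p=(m+1/\pi)/(4n)$ and
choose disjoint intervals $I_1,\ldots,I_D\subset[0,1]$ of length $p$. Let $\cF$
consist of the functions
\[
f_i^{v}(\bs x)=F\sum_{k=1}^Dv_k\mathbf 1\{x_{h(i)}\in I_k\},
\qquad v\in\{-1,1\}^D.
\]
For $f^*\in\cF$, the $i$-th loss depends only on $x_{h(i)}$, so
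Assumption~\ref{ass:m} holds.

Take $f^*=f^v$, with $v$ uniform on $\{-1,1\}^D$ and independent of the
features, the noise and the $\omega_i$. Let $\cB_k$ be the event that
$X_{h(i)}\in I_k$ for some labeled node $i$. Union bounds over the centers and
over the nodes give $\P(\cB_k)\leq p\min(n/m,n\pi)\leq1/2$. The event $\cB_k$
does not depend on $v$, and outside it, changing the sign of $v_k$ alters
neither the data nor $\wf$. Since $\frac12[(y-F)^2+(y+F)^2]\geq F^2$ for all
real $y$, averaging over $v_k$ shows that
\[
\E\Big[\big(\wf_i(\bX')-f_i^v(\bX')\big)^2\mathbf 1\{X'_{h(i)}\in I_k\}\Big]
\geq F^2p\,\P(\cB_k^c)\geq\frac{F^2p}{2}.
\]
Sum over $k$ and average over $i$. The mean of $\cR(\wf,f^v)$ over $v$, and
hence its maximum, is at least $F^2Dp/2$, as claimed.
\end{proof}

\end{document}
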